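# Unitary equivalence of empirical processes and distribution free testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khmaladze (2016) showed that the Gaussian limits of two goodness of fit problems can be rotated into each other if the distributions are equivalent and the models have the same finite number of parameters. We remove both restrictions, and determine exactly when the rotation can be chosen so that the rotated empirical process converges uniformly over a given class of functions. The class must be pre-Gaussian, and the orthogonal complements of the two tangent spaces must have the same dimension. Nothing else is needed. Discrete, continuous, singular and semiparametric problems therefore form a single equivalence class whenever this dimension is infinite. We also prove convergence with estimated parameters, of finite or infinite dimension.

## 1. Introduction

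Take independent observations $X_1,\dots,X_n$ with common distribution $F$ on a measurable space $\mathcal X$, and form the empirical process
$$
v_{nF}(\phi)=\frac1{\sqrt n}\sum_{i=1}^n[\phi(X_i)-F\phi],\qquad \phi\in L_2(F),
$$
where $F\phi=\int\phi\,dF$. When one tests that $F$ belongs to a model, the constants and the score functions of the model say nothing about fit. What remains is their orthogonal complement $\mathcal H_F\subset L_2(F)$. If $\Pi_F$ is the orthogonal projector on $\mathcal H_F$ and $w_F$ is $F$-Brownian motion, the Gaussian limit of the problem is the projected Brownian motion $\hat v_F(\phi)=w_F(\Pi_F\phi)$.

Khmaladze [11, Theorem 7] compared two such problems. Suppose that $G\ll F$ and that both models have $\kappa<\infty$ parameters. Then multiplication by $\sqrt{dG/dF}$, followed by $\kappa+1$ reflections, gives an isometry $K:\mathcal H_G\to\mathcal H_F$, which is onto if $F$ and $G$ are equivalent. Hence $\hat v_F(K\Pi_G\,\cdot)$ is distributed as $\hat v_G$, and testing problems fall into classes labelled by $\kappa$ and by the null sets of $F$.

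To base a test on a class $\Psi\subset L_2(G)$, one needs
$$
v_{nF}(K\Pi_G\psi)\ \Rightarrow\ \hat v_G(\psi)\qquad\text{in }\ell^\infty(\Psi).\tag{1}
$$
Here $\Rightarrow$ denotes weak convergence to a tight limit, for suitable versions of the functions involved. In [11] such convergence is derived for indicators of rectangles. It does not follow from the identity of the Gaussian laws, which holds for every unitary $K$. The left side of (1) can have unbounded paths for every $n$, and (1) can fail even for the operator of [11]; see Section 4.

Our main result is that a unitary $K$ satisfying (1) exists if and only if $\dim\mathcal H_F=\dim\mathcal H_G$ and the proposed limit is tight. The distributions may be mutually singular or live on different spaces. The numbers of parameters may differ or be infinite. There is no entropy or envelope condition, and $K$ does not depend on $n$. The following explicit case, proved in Section 3.2, gives the flavour.

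**Proposition 1.** *Let $F$ have probabilities $p_k>0$ at $k=0,1,2,\dots$. Let $N_k$ be the observed frequencies and $Y_k=(N_k-np_k)/\sqrt{np_k}$. Then*
$$
\beta_n(t)=\sum_{k=1}^\infty\Big(Y_k+\frac{\sqrt{p_k}}{1-\sqrt{p_0}}\,Y_0\Big)\frac{\sqrt2\sin k\pi t}{k\pi},\qquad 0\le t\le1,
$$
*is a one-to-one transformation of the frequencies, and it converges weakly in $C[0,1]$ to the standard Brownian bridge.*

Thus Kolmogorov's limit law is available for every count distribution with infinite support, however heavy its tail, without grouping or randomization.

We now place the result among earlier ones. For a simple continuous hypothesis, a standard limit is given by Rosenblatt's transformation [17]. For continuous distributions in $\mathbb R^d$ with finitely many parameters, the martingale transformation [8, 9] leads to Brownian motion. Rotation was introduced for finite discrete distributions in [10]. The coefficients in Proposition 1 are rotated residuals of that kind, and the sine expansion is the one familiar from [6].

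After [11], the method was carried to regression [12], grouped data [1], smooth tests [25] and point processes [3]. In these papers the parameter is finite-dimensional, and the operator consists of finitely many reflections, after a change of density where needed. Zhang and Algeri [25] let the reference model have fewer parameters than the tested one, on the same support. For general semiparametric hypotheses, Bickel, Ritov and Stoker [2] studied the empirical process on $\mathcal H_F$ and calibrated it by the bootstrap. Mendelson and Zinn [15] obtained limit theorems for pre-Gaussian classes by modifying the functions in a way that depends on $n$.

Our proof borrows two ideas. The first is to mix blocks of an orthonormal system by orthogonal matrices, as in the theory of orthogonal series [16]. The closest instance is due to Lewko and Lewko [14], who use a random rotation and a change of measure to split functions into a subgaussian part and a small part. The second is that low-dimensional random projections are nearly Gaussian [5, 20]. We combine them with an inequality that is uniform in the sample size and in the sampling density (Lemma 2).

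Section 2 contains these tools. Section 3.1 treats a fixed $F$, and Section 3.2 the standard Brownian targets. Sections 3.3 and 3.4 deal with estimated parameters of finite and infinite dimension. Examples are given in Section 4.

## 2. Preliminaries: pre-Gaussian sets and changes of density

All measures are $\sigma$-finite, and all Hilbert spaces are real and separable. The letter $L$ denotes absolute constants, and $|\cdot|$ is the Euclidean norm. For distinct unit vectors $g,h$, the reflection
$$
R_{g,h}=\mathrm{Id}-\frac{2}{\|g-h\|^2}(g-h)\langle g-h,\cdot\rangle
$$
interchanges $g$ and $h$ and fixes every vector orthogonal to both.

Let $W$ be the isonormal Gaussian process on a Hilbert space $\mathcal H$. A set $C\subset\mathcal H$ is *pre-Gaussian* if $W$ has a tight version in $\ell^\infty(C)$. Equivalently, the closure of $C$ is compact and $W$ has a continuous version on it [23, Example 1.5.10]. Closures and finite unions of pre-Gaussian sets are pre-Gaussian. Given an orthonormal basis $(e_k)_{k\ge1}$, write $c_k=\langle c,e_k\rangle$ and, for finite $I$,
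$$
\gamma(I)=E\sup_{c\in C}\Big|\sum_{k\in I}c_kW(e_k)\Big|.
$$
We recall a standard fact.

**Lemma 1.** *If $C$ is compact and pre-Gaussian, then $\gamma(I)\le E\sup_C|W|<\infty$, and*
$$
\lim_{k\to\infty}\sup_{c\in C}|c_k|=0,\qquad \lim_{m\to\infty}\sup_{I:\,\min I>m}\gamma(I)=0.
$$

*Proof.* The first limit follows from compactness. The process $W$ is a Gaussian, hence integrable, element of the separable Banach space of continuous functions on $C$. Its conditional expectation given $W(e_1),\dots,W(e_m)$ is $W_m(c)=\sum_{k\le m}c_kW(e_k)$. By martingale convergence, $E\sup_C|W-W_m|\to0$. By Jensen's inequality, $\gamma(I)\le E\sup_C|W-W_m|$ whenever $\min I>m\ge0$. ∎

Let $f$ be a probability density with respect to a measure $\mu$. Let the $X_i$ have density $f$, and let $\varepsilon_i$ be independent random signs, independent of the sample. For a scalar or vector function $y$ put
$$
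S_{n,f}(y)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\frac{y(X_i)}{\sqrt{f(X_i)}}.
$$
For all $n$ and $f$,
$$
E|S_{n,f}(y)|^2\le\int|y|^2\,d\mu.\tag{2}
$$
For Gaussian functions, a bound with the same uniformity holds in every norm.

**Lemma 2.** *Let $\rho\ge0$ be such that $d\nu=\rho^2d\mu$ is a probability measure, and let $Z:\mathcal X\to\mathbb R^d$ be standard normal under $\nu$. Then for every seminorm on $\mathbb R^d$, every $n$ and every density $f$,*
$$
E\|S_{n,f}(\rho Z)\|\le L\int\|Z\|\,d\nu .
$$

*Proof.* We use Talagrand's subgaussian comparison theorem ([21]; see [24, Section 8.6]) in the following form. Suppose a symmetric random vector $\tilde S$ in $\mathbb R^d$ satisfies
$$
\mathbb P\big(|\langle t,\tilde S\rangle|>5\sqrt p\big)\le3e^{-p}\qquad\text{for all }|t|=1,\ p\ge1.\tag{3}
$$
Then $(E\|\tilde S\|^2)^{1/2}\le L\,E\|g\|$ for every seminorm, where $g$ is standard normal.

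Put $\lambda=nf/\rho^2$, with $\lambda=\infty$ where $\rho=0$. Then
$$
S:=S_{n,f}(\rho Z)=\sum_i\varepsilon_iZ(X_i)\lambda(X_i)^{-1/2},
$$
and for nonnegative $\chi$,
$$
nE\big[\chi(X_1);\lambda(X_1)<\infty\big]=\int_{\lambda>0}\chi\lambda\,d\nu.
$$
In particular $\Lambda=(\sum_i1/\lambda(X_i))^{1/2}$ satisfies $E\Lambda^2\le1$. We shall verify (3) for $\tilde S=S/(1+\Lambda)$.

Fix $t$ and $p$, and let $z=\langle t,Z\rangle$. Write $\langle t,S\rangle=S'+S''$, where $S'$ collects the terms with $\lambda(X_i)\le p$. By the Cauchy–Schwarz inequality, $|S'|\le\Lambda M$, where $M^2=\sum_iz(X_i)^2\mathbf 1\{\lambda(X_i)\le p\}$. Since $\int e^{z^2/4}d\nu=\sqrt2$,
$$
Ee^{M^2/4}=\Big(1+\frac1n\int_{\lambda\le p}(e^{z^2/4}-1)\lambda\,d\nu\Big)^n\le e^{(\sqrt2-1)p}.
$$
Hence $\mathbb P(M>3\sqrt p)\le e^{-p}$.

For $S''$, use $\cosh(az)-1\le a^2(\cosh z-1)$ for $0\le a\le1$, together with $\int\cosh z\,d\nu=\sqrt e$. This gives
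$$
Ee^{\pm\sqrt pS''}=\Big(1+\frac1n\int_{\lambda>p}\big(\cosh(z\sqrt{p/\lambda})-1\big)\lambda\,d\nu\Big)^n\le e^{(\sqrt e-1)p}.
$$
Hence $\mathbb P(|S''|>2\sqrt p)\le2e^{-p}$. As $|\langle t,\tilde S\rangle|\le M+|S''|$, we obtain (3). Finally,
$$
E\|S\|\le\big(E(1+\Lambda)^2\big)^{1/2}\big(E\|\tilde S\|^2\big)^{1/2}\le2L\,E\|g\|.\qquad∎
$$

Nearly Gaussian functions can be found in every subspace of sufficiently large dimension. Let $u=(u_1,\dots,u_D)^T$ be orthonormal in $L_2(\mu)$, and set $\rho=|u|/\sqrt D$ and $d\nu=\rho^2d\mu$. For an orthogonal $D\times D$ matrix $O$, let $Z_O$ consist of the first $d$ coordinates of $Ou/\rho$, with $Z_O=0$ where $\rho=0$. Then
$$
\int Z_OZ_O^T\,d\nu=\mathrm{Id}.\tag{4}
$$
Let $\Delta_d(O,u)$ be the quadratic Wasserstein distance between the law of $Z_O$ under $\nu$ and the standard normal law. By (4), convergence of these laws in this distance is the same as weak convergence to a law with the same second moments. Part (i) below is a form of the theorem of Sudakov [20] and Diaconis and Freedman [5]. We include its proof because we need uniformity in $u$.

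**Lemma 3.** (i) *For every $d\ge1$ and $\delta>0$ there is $D=D(d,\delta)\ge d$ such that, for all $\mu$ and $u$, a Haar distributed $O$ satisfies $\mathbb P(\Delta_d(O,u)\ge\delta)\le\delta$.*

(ii) *For fixed $\mu$ and $D$, the function $\Delta_d$ is jointly continuous in $O$ and in the orthonormal system $u\in L_2(\mu)^D$.*

*Proof.* (i) Suppose not, and choose for every $D\ge d$ a system violating the inequality. Put $\omega=u/|u|$. Then $\int\omega\omega^Td\nu=\mathrm{Id}/D$, so
$$
\iint\langle\omega(x),\omega(x')\rangle^2\,d\nu(x)\,d\nu(x')=1/D.
$$
Realize the first $d$ rows of $O$ as $(\Gamma\Gamma^T)^{-1/2}\Gamma$, where $\Gamma$ is a $d\times D$ matrix of independent standard normal variables. Then $Z_O=(\Gamma\Gamma^T/D)^{-1/2}\Gamma\omega$, and $\Gamma\Gamma^T/D\to\mathrm{Id}$ in probability.

The random characteristic function $\chi(t)=\int e^{i\langle t,\Gamma\omega\rangle}d\nu$ has mean $e^{-|t|^2/2}$, and
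$$
E|\chi(t)|^2=\iint e^{-|t|^2(1-\langle\omega(x),\omega(x')\rangle)}\,d\nu(x)\,d\nu(x')\to e^{-|t|^2}.
$$
So along a subsequence, almost surely, $\Gamma\Gamma^T/D\to\mathrm{Id}$ and $\chi(t)\to e^{-|t|^2/2}$ for all rational $t$. The laws of $\Gamma\omega$ under $\nu$ have second moment matrices $\Gamma\Gamma^T/D$ and are therefore tight. They converge to the standard normal law, and so do the laws of $Z_O$. By (4), $\Delta_d(O,u)\to0$ almost surely along the subsequence, a contradiction.

(ii) For bounded continuous $h$, the integral $\int h(Z_O)|u|^2d\mu$ is continuous in $(O,u)$, by generalized dominated convergence along a.e. convergent subsequences. Now use (4). ∎

We next name the property that our operators will have. An isometry $V:\mathcal H\to L_2(\mu)$ is *regular on a compact set $C$* if there are mutually orthogonal finite rank orthogonal projectors $P_0,P_1,\dots$, with sum $\mathrm{Id}$, such that
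$$
\sum_j\alpha_j<\infty,\qquad\text{where }\ \alpha_j=\sup_{n,f}E\sup_{c\in C}|S_{n,f}(VP_jc)|.\tag{5}
$$
Each $\alpha_j$ is finite by (2). Write $T_J=\sum_{j>J}P_j$, so that $T_{-1}=\mathrm{Id}$.

**Lemma 4.** *Let $V$ be regular on $C$. Then the functions $Vc$ have versions that are continuous in $c\in C$ at every point of $\mathcal X$. For every distribution $dF=f\,d\mu$, every $n$ and every $J\ge-1$,*
$$
E\sup_{c\in C}\big|v_{nF}(VT_Jc/\sqrt f)\big|\le2\sum_{j>J}\alpha_j.\tag{6}
$$
*Moreover, $v_{nF}(Vc/\sqrt f)$ converges weakly, in the space of continuous functions on $C$, to the centred Gaussian process with the same covariance.*

*Proof.* Taking $n=1$ and a strictly positive $f$ in (5) gives $\int\sum_j\sup_C|VP_jc|\,\sqrt f\,d\mu<\infty$. So $\sum_jVP_jc(x)$ converges uniformly in $c$ outside a null set. Use this sum as the version, and put it equal to zero on the null set.

Symmetrization [23, Lemma 2.3.1] and the triangle inequality give (6). By (6), the processes are approximated, uniformly in $n$, by processes with values in a fixed finite-dimensional space and with bounded second moments. They are therefore tight. Their finite-dimensional distributions converge by the central limit theorem. ∎

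## 3. The main result and its consequences

The geometry is as follows. A compact set is arbitrarily thin in all but finitely many coordinate directions. We cut the coordinates into finite groups, add a large number of very thin directions to each group, and rotate the enlarged group. The original coordinates become nearly Gaussian functions, to which Lemma 2 applies, while the added ones contribute almost nothing. Every coordinate is used exactly once, so the operator is unitary.

### 3.1. A fixed distribution

Let $C$ be a compact pre-Gaussian subset of an infinite-dimensional space $\mathcal H$ with basis $(e_k)$. Let $b\ge1$ bound the norms of its elements. By Lemma 1, choose integers $0\le m_1<m_2<\cdots$ such that $\gamma(I)\le2^{-j}$ whenever $\min I>m_j$. The number $m_1$ can be taken as large as we wish.

Put $I_0=\{1,\dots,m_1\}$. Suppose that disjoint finite sets $I_0,\dots,I_{j-1}$ have been chosen and cover $\{1,\dots,m_j\}$. Let $A_j$ consist of the smallest unused index and all unused indices not exceeding $m_{j+1}$. Set
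$$
d_j=|A_j|,\qquad\delta_j=2^{-j-1}/b,\qquad D_j=D(d_j,\delta_j).
$$
Let $B_j$ consist of $D_j-d_j$ further unused indices $k$ with $\sup_C|c_k|\le2^{-j}/D_j$, and put $I_j=A_j\cup B_j$. The sets $I_j$ partition the positive integers, and $A_j$ consists of the first $d_j$ elements of $I_j$. Let $P_j$ be the projector on the span of $\{e_k:k\in I_j\}$.

Now take any orthonormal sequence $(u_k)$ in any $L_2(\mu)$, and write $u^{(j)}=(u_k)_{k\in I_j}$. Given orthogonal matrices $O_j$ indexed by $I_j$, with $O_0=\mathrm{Id}$, define
$$
Ve_k=(O_ju^{(j)})_k,\qquad k\in I_j.\tag{7}
$$
This is a unitary operator from $\mathcal H$ onto the closed span of the $u_k$. For $j\ge1$, call $O_j$ *good for $(u_k)$* if $\Delta_{d_j}(O_j,u^{(j)})<\delta_j$. By Lemma 3, a Haar distributed matrix is good with probability at least $1-2^{-j-1}$.

**Lemma 5.** *If $O_j$ is good, then $\alpha_j\le L2^{-j}$. Hence $V$ is regular on $C$ if all but finitely many $O_j$ are good. In particular, this holds almost surely for Haar distributed $O_j$.*

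*Proof.* With $\rho=|u^{(j)}|/\sqrt{D_j}$ we have $(Ve_k)_{k\in A_j}=\rho Z_{O_j}$. Disintegrate an optimal coupling of the law of $Z_{O_j}$ with the standard normal law into a Markov kernel $\pi$. Replace $\mu$ by $\mu(dx)\pi(Z_{O_j}(x),dz)$ on $\mathcal X\times\mathbb R^{d_j}$. Every density $f(x)$ remains a density, and the law of $S_{n,f}(y)$ is unchanged for functions $y$ of $x$ alone.

The new coordinate $Z$ is standard normal under $\rho^2d\mu$, and $\int|Z_{O_j}-Z|^2\rho^2d\mu<\delta_j^2$. Write
$$
\rho Z_{O_j}=\rho Z+\rho(Z_{O_j}-Z),
$$
and use the seminorm $\|z\|=\sup_C|\sum_{k\in A_j}c_kz_k|\le b|z|$. Apply Lemma 2 to the first term. Apply (2) to the second term and to each $Ve_k$ with $k\in B_j$. Since $\min A_j>m_j$,
$$
\alpha_j\le L\gamma(A_j)+b\delta_j+\sum_{k\in B_j}\sup_C|c_k|\le(L+2)2^{-j}.
$$
The last assertion follows from the Borel–Cantelli lemma. ∎

By *local alternatives to $F$ in direction $h$* we mean distributions $Q_n$ such that
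$$
\int\big[\sqrt n\,(dQ_n^{1/2}-dF^{1/2})-\tfrac12h\,dF^{1/2}\big]^2\to0.
$$

**Theorem 2.** *Let $F$ and $G$ be distributions, possibly on different spaces. Let $\mathcal H_F\subset L_2(F)$ be a closed subspace orthogonal to the constants, let $\mathcal H_G\subset L_2(G)$ be a closed subspace, and let $\Psi\subset L_2(G)$. A unitary operator $K$ from $\mathcal H_G$ onto $\mathcal H_F$ satisfying* (1) *exists if and only if*
$$
\dim\mathcal H_F=\dim\mathcal H_G\qquad\text{and}\qquad\Pi_G\Psi\ \text{is pre-Gaussian}.
$$
*For such a $K$, the limit of $v_{nF}(K\Pi_G\psi)$ under local alternatives in direction $h$ is*
$$
\hat v_G(\psi)+\langle\psi,K^{-1}\Pi_Fh\rangle_G.\tag{8}
$$
*Moreover, $K$ can be chosen to have both of the following properties.*

(i) *It agrees with a prescribed unitary $K_0:\mathcal H_G\to\mathcal H_F$ on a prescribed finite-dimensional subspace $\mathcal M$.*

(ii) *If $\mathcal H_G$ is also orthogonal to the constants, and $\Phi\subset L_2(F)$ is a prescribed class with $\Pi_F\Phi$ pre-Gaussian, then $v_{nG}(K^{-1}\Pi_F\phi)\Rightarrow\hat v_F(\phi)$ in $\ell^\infty(\Phi)$ for samples from $G$.*

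**Remark.** Property (ii) says that one operator carries each problem into the other. The shift in (8) has norm $\|\Pi_Fh\|_F$, so no direction of departure from the model is lost or shortened. By (i), the shifts for any finitely many directions can be kept equal to those given by $K_0$, for instance by the operator of [11] when it is available. If $\dim\mathcal H_G<\dim\mathcal H_F$, one applies the theorem to a subspace of $\mathcal H_F$. This covers the part of [11, Theorem 7] where the transformation need not be one-to-one.

*Proof of Theorem 2.* The conditions are necessary, because unitary operators preserve dimension and the limit in (1) is tight. Assume them, and fix a unitary $K_0$. If the dimension is finite, $K=K_0$ works by the multivariate central limit theorem.

Let the dimension be infinite. Let $C$ be the closure of $\Pi_G\Psi\cup K_0^{-1}\Pi_F\Phi$, taking $\Phi$ empty if (ii) is not required. Choose a basis $(e_k)$ of $\mathcal H_G$ that begins with a basis of $\mathcal M$. Construct the sets $I_j$ with $m_1\ge\dim\mathcal M$, and put $u_k=K_0e_k$.

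If $O_j$ is Haar distributed, so is $O_j^T$. Hence, with probability at least $1/2$, the matrix $O_j$ is good for $(u_k)$ in $L_2(F)$ and $O_j^T$ is good for $(e_k)$ in $L_2(G)$. Fix such a matrix for every $j\ge1$, and let $K$ be the operator (7).

Property (i) holds because $O_0=\mathrm{Id}$. Lemmas 5 and 4, with $\mu=F$ and $f=1$, show that $v_{nF}(Kc)$ converges weakly on $C$. The functions $Kc$ have mean zero, so the covariance is $\langle Kc,Kc'\rangle_F=\langle c,c'\rangle_G$. Taking $c=\Pi_G\psi$ proves (1).

Next, $K^{-1}K_0e_k=(O_j^Te^{(j)})_k$ for $k\in I_j$. So $K^{-1}K_0$ also has the form (7) and is regular on $C$. Lemma 4, with $\mu=G$ and $c=K_0^{-1}\Pi_F\phi$, proves (ii).

Finally, let $K$ be any unitary operator satisfying (1). Under $F$, the log-likelihood ratio of the local alternatives is $v_{nF}(h)-\|h\|_F^2/2+o_P(1)$. It converges jointly with the process in (1), and their limiting covariance is
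$$
\langle K\Pi_G\psi,h\rangle_F=\langle\psi,K^{-1}\Pi_Fh\rangle_G.
$$
Le Cam's third lemma [23, Section 3.10] gives (8). ∎

This proof used Lemma 4 only with $f=1$. In fact a single operator serves all densities, with a bound valid at every sample size.

**Corollary 3.** *Let $C$ be a pre-Gaussian subset of an infinite-dimensional space $\mathcal H$, and let $\mathcal N$ be an infinite-dimensional closed subspace of $L_2(\mu)$. There is a unitary $V:\mathcal H\to\mathcal N$ such that, for every distribution $dF=f\,d\mu$, the class $\{Vc/\sqrt f:c\in C\}$ is $F$-Donsker and*
$$
\sup_nE\sup_{c\in C}|v_{nF}(Vc/\sqrt f)|\le L\,E\sup_{c\in C}|W(c)|.
$$

*Proof.* We may assume that $C$ is compact and not $\{0\}$, and rescale it so that $E\sup_C|W|=1/2$. Then Lemma 1 allows $m_1=0$, so that $I_0$ is empty. Take a basis $(u_k)$ of $\mathcal N$ and good matrices $O_j$, and apply Lemmas 5 and 4 with $J=-1$. ∎

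### 3.2. Mapping to the standard Brownian motion and bridge

Take $G$ uniform on $[0,1]^d$, $\mathcal H_G=L_2(G)$ and $\Psi=\{\mathbf 1_{[0,t]}:t\in[0,1]^d\}$ in Theorem 2.

**Corollary 4.** *If $\dim\mathcal H_F=\infty$, then for every $d$ there is a unitary $K:L_2([0,1]^d)\to\mathcal H_F$ such that $v_{nF}(K\mathbf 1_{[0,t]})$ converges weakly, uniformly on the whole cube, to the standard Brownian motion.*

For comparison, the rotation in [11, Theorem 6] requires a positive Lebesgue density and gives Brownian motion outside a subset of positive measure.

For count data and the Brownian bridge, a regular operator can be written down. Let $\mu$ be counting measure on $\{0,1,\dots\}$. Let $\mathcal H$ be the space of functions in $L_2[0,1]$ with integral zero, with basis $e_k(y)=\sqrt2\cos k\pi y$. Let $C$ consist of the functions $c^t=\mathbf 1_{[0,t]}-t$, whose coordinates are $c^t_k=\sqrt2\sin(k\pi t)/(k\pi)$.

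**Lemma 6.** *For every integer $\kappa\ge0$, the isometry $V_\kappa e_k=\mathbf 1_{\{k+\kappa\}}$, $k\ge1$, is regular on $C$.*

*Proof.* Let $P_j$ correspond to $2^j\le k<2^{j+1}$. The variables $\zeta_k=S_{n,f}(\mathbf 1_{\{k+\kappa\}})$ satisfy $E\zeta_k^2\le1$. Given the sample, they involve disjoint sets of signs, so their joint law is invariant under independent sign changes. The Salem–Zygmund inequality [7, Chapter 6] states that
$$
E\sup_t\Big|\sum_{k\le N}\varepsilon_ka_k\sin k\pi t\Big|\le L\Big(\log(N+1)\sum_{k\le N}a_k^2\Big)^{1/2}.
$$
Apply it conditionally to the $j$th block, with $a_k=\zeta_k/k$, and use Jensen's inequality. This gives $\alpha_j\le L\sqrt{j+1}\,2^{-j/2}$. ∎

*Proof of Proposition 1.* Let $R$ be the reflection in $\ell_2$ that interchanges $\sqrt p$ and $\mathbf 1_{\{0\}}$. Since $\langle Y,\sqrt p\rangle=0$, we have $(RY)_0=0$, and $(RY)_k$ is the expression in parentheses in the definition of $\beta_n$. So $\beta_n$ determines $Y$, and
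$$
\beta_n(t)=\langle RY,V_0c^t\rangle=v_{nF}(RV_0c^t/\sqrt p).
$$
The map $c\mapsto RV_0c/\sqrt p$ is an isometry into the functions of $F$-mean zero. Hence the finite-dimensional distributions converge to those of the Brownian bridge. Also, $\beta_n(t)$ differs from $v_{nF}(V_0c^t/\sqrt p)$ by $Y_0$ times a fixed continuous function. Tightness follows from Lemmas 6 and 4. ∎

### 3.3. Parametric families

From now on fix a target $(G,\mathcal H_G,\Psi)$ with $\dim\mathcal H_G=\infty$ and $\Pi_G\Psi$ pre-Gaussian. Let $C$ be the closure of $\Pi_G\Psi$.

Let $dF_\theta=f_\theta\,d\mu$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^\kappa$, $f_\theta>0$, and $\dim L_2(\mu)=\infty$. Our only smoothness assumption is that $\theta\mapsto s_\theta=\sqrt{f_\theta}$ is continuously differentiable in $L_2(\mu)$, with linearly independent partial derivatives. Let $a_0(\theta),\dots,a_\kappa(\theta)$ be the Gram–Schmidt orthonormalization of $s_\theta$ and these derivatives. Then $\mathcal H_{F_\theta}$ consists of the $\phi$ for which $s_\theta\phi$ is orthogonal to all $a_i(\theta)$.

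Choose orthonormal $r_0,\dots,r_\kappa$ such that the $2\kappa+2$ vectors $a_i(\theta),r_i$ are linearly independent for every $\theta$. This can be done one vector at a time. Indeed, the union over $\theta$ of the spans of $a_0(\theta),\dots,a_\kappa(\theta),r_0,\dots,r_{i-1}$ is $\sigma$-compact. By Baire's theorem some vector lies outside it, and we orthonormalize that vector against $r_0,\dots,r_{i-1}$.

Following [11, Section 3.4], set
$$
U^{(-1)}=\mathrm{Id},\qquad U^{(i)}=R_{a_i(\theta),\,U^{(i-1)}r_i}\,U^{(i-1)},\qquad U_\theta=U^{(\kappa)}.
$$
The difference $U^{(i-1)}r_i-r_i$ lies in the span of the $a_l(\theta),r_l$ with $l<i$, so $U^{(i-1)}r_i\ne a_i(\theta)$. Thus $U_\theta$ is well defined and norm continuous in $\theta$. By induction, it maps each $r_i$ to $a_i(\theta)$. Summing the differences $U^{(i)}-U^{(i-1)}$ gives
$$
U_\theta=\mathrm{Id}+\sum_{i=0}^\kappa y_i(\theta)\langle z_i(\theta),\cdot\rangle,\qquad\|y_i\|=1,\quad\|z_i\|=2.\tag{9}
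$$

By Lemma 5 there is a unitary $V$ from $\mathcal H_G$ onto $\{r_0,\dots,r_\kappa\}^\perp$ that is regular on $C$. Then $K_\theta c=U_\theta Vc/s_\theta$ defines a unitary operator from $\mathcal H_G$ onto $\mathcal H_{F_\theta}$. Put
$$
\xi_n(\psi,\theta)=\frac1{\sqrt n}\sum_{i=1}^n(K_\theta\Pi_G\psi)(X_i).\tag{10}
$$
We use Le Cam's device of rounding the estimator to the lattice $n^{-1/2}\mathbb Z^\kappa$; see [22, Section 5.7].

**Theorem 5.** *Let $\hat\theta_n$ be any $\sqrt n$-consistent estimator, rounded to this lattice. For every $\theta\in\Theta$, under $F_\theta$,*
$$
\sup_{\psi\in\Psi}|\xi_n(\psi,\hat\theta_n)-\xi_n(\psi,\theta)|\to0\quad\text{in probability},\tag{11}
$$
*and $\xi_n(\cdot,\hat\theta_n)\Rightarrow\hat v_G$ in $\ell^\infty(\Psi)$. Under local alternatives to $F=F_\theta$, the limit is* (8) *with $K=K_\theta$.*

*Proof.* The functions in $\mathcal H_{F_\tau}$ have $F_\tau$-mean zero. So (6) and (9) give, for all $n$ and $\tau\in\Theta$,
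$$
E_\tau\sup_{c\in C}|\xi_n(T_Jc,\tau)|\le2\sum_{j>J}\alpha_j+2(\kappa+1)\sup_{c\in C}\|T_Jc\|.\tag{12}
$$
The right side tends to zero as $J\to\infty$, because $C$ is compact. As in Lemma 4, it follows that $K_\theta$ satisfies (1). By Theorem 2 and contiguity, only (11) remains to be proved.

For fixed $M$, the number of lattice points within $M/\sqrt n$ of $\theta$ is bounded in $n$. We may therefore replace $\hat\theta_n$ by a nonrandom sequence $\theta_n=\theta+t_n/\sqrt n$ with $t_n$ bounded. The laws of the sample under $\theta_n$ and $\theta$ are then mutually contiguous. Hence (12) implies, for $\tau=\theta_n$ as well as for $\tau=\theta$, that
$$
\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P_\theta\Big(\sup_C|\xi_n(T_Jc,\tau)|>\epsilon\Big)=0\qquad\text{for every }\epsilon>0.
$$
Since $\mathrm{Id}-T_J$ has finite rank, it suffices to prove that $\xi_n(e,\theta_n)-\xi_n(e,\theta)\to0$ in probability for each fixed $e\in\mathcal H_G$.

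Put $\phi_n=K_{\theta_n}e$ and $\phi=K_\theta e$. By continuity of $U_\theta$, we have $s_{\theta_n}\phi_n\to s_\theta\phi$ in $L_2(\mu)$. Given $\delta>0$, choose a bounded $\chi$ with $\|\phi-\chi\|_{F_\theta}\le\delta$. The difference in question equals
$$
v_{nF_{\theta_n}}(\phi_n-\chi)-v_{nF_\theta}(\phi-\chi)-\sqrt n\,(F_{\theta_n}-F_\theta)\chi.
$$
The first term has second moment at most $\delta^2+o(1)$ under $\theta_n$. The second has second moment at most $\delta^2$ under $\theta$. For the third, differentiability and the relation $s_\theta\phi\perp\dot s_\theta$ give
$$
\sqrt n\,(F_{\theta_n}-F_\theta)\chi=2\big\langle s_\theta(\chi-\phi),\,t_n^T\dot s_\theta\big\rangle+o(1).
$$
Its absolute value is at most $2\delta\sup_n\|t_n^T\dot s_\theta\|+o(1)$. Letting $\delta\to0$, and using contiguity for the first term, completes the proof. ∎

For count data, suppose the $a_i(\theta)$ remain linearly independent when restricted to $\{k>\kappa\}$, as they do for the Poisson and geometric families. Then we can take $r_i=\mathbf 1_{\{i\}}$ and $V=V_\kappa$. If $\hat Y$ is the sequence of Pearson residuals at $\hat\theta_n$, Theorem 5 says that
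$$
\sum_{k\ge1}\big(U_{\hat\theta_n}^{-1}\hat Y\big)_{k+\kappa}\,\frac{\sqrt2\sin k\pi t}{k\pi}
$$
converges weakly in $C[0,1]$ to the standard Brownian bridge, whatever the value of $\kappa$.

### 3.4. Infinite-dimensional parameters

Let $\eta$ range over a separable metric space, and let $dF_\eta=f_\eta\,d\mu$ with $f_\eta=s_\eta^2>0$. Let $\mathcal H_{F_\eta}$ be infinite-dimensional, with projector $\Pi_\eta$. Assume that it has an orthonormal basis $u_k(\eta)/s_\eta$, $k\ge1$, such that $s_\eta$ and each $u_k(\eta)$ are continuous in $\eta$ as elements of $L_2(\mu)$. We take versions that are jointly measurable in $(x,\eta)$.

The sets $I_j$ of Section 3.1 depend only on the target. For each $j\ge1$, fix a dense sequence of orthogonal matrices indexed by $I_j$, and let $O_j(\eta)$ be the first one that is good for $(u_k(\eta))$. By Lemma 3 it exists and is a Borel function of $\eta$. Let $V_\eta$ be the operator (7), put $K_\eta c=V_\eta c/s_\eta$, and define $\xi_n(\psi,\eta)$ as in (10).

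**Theorem 6.** *Let $\hat\eta_n$ be independent of $X_1,\dots,X_n$. Suppose that $\hat\eta_n\to\eta$ in probability, and that*
$$
\|f_\eta/f_{\hat\eta_n}\|_\infty=O_P(1),\qquad\sqrt n\,\big\|\Pi_{\hat\eta_n}(f_\eta/f_{\hat\eta_n})\big\|_{F_{\hat\eta_n}}=o_P(1).\tag{13}
$$
*If the sample is drawn from $F_\eta$, then $\xi_n(\cdot,\hat\eta_n)\Rightarrow\hat v_G$ in $\ell^\infty(\Psi)$. If it is drawn from local alternatives to $F_\eta$ in direction $h$, the same holds for*
$$
\xi_n(\psi,\hat\eta_n)-\langle K_{\hat\eta_n}\Pi_G\psi,h\rangle_{F_\eta}.
$$

An independent pilot estimator and a no-bias condition like the second one in (13) are customary in semiparametric estimation [18], [22, Chapter 25]. No entropy condition is placed on the model or on $\Psi$.

*Proof.* Write $F=F_\eta$. Condition on $\hat\eta_n$, and measure the distance of the conditional law from the limit in the bounded Lipschitz metric. It is then enough to treat nonrandom sequences $\eta_n\to\eta$ for which $s_\eta/s_{\eta_n}\le M$ and the second quantity in (13) tends to zero. Passing to subsequences, we may assume that $s_{\eta_n}\to s_\eta$ a.e. and that $O_j(\eta_n)$ converges for every $j$.

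Let $V_*$ be the operator (7) built from the limit matrices and $(u_k(\eta))$. Then $K_*c=V_*c/s_\eta$ is unitary onto $\mathcal H_F$, and $V_{\eta_n}\to V_*$ strongly. By dominated convergence,
$$
\|K_{\eta_n}c-K_*c\|_F\le M\|V_{\eta_n}c-V_*c\|+\|(s_\eta/s_{\eta_n}-1)V_*c\|\to0.\tag{14}
$$
The convergence is uniform on $C$, since the $K_{\eta_n}$ have norm at most $M$ as operators into $L_2(F)$.

For $c\in C$,
$$
\xi_n(c,\eta_n)=v_{nF}(K_{\eta_n}c)+\sqrt n\,\big\langle K_{\eta_n}c,\ \Pi_{\eta_n}(f_\eta/f_{\eta_n})\big\rangle_{F_{\eta_n}},
$$
and the last term tends to zero uniformly in $c$.

Lemma 5 applies to $V_{\eta_n}$ with every sampling density, in particular with the true density $f_\eta$. Write
$$
K_{\eta_n}c=\frac{s_\eta}{s_{\eta_n}}\cdot\frac{V_{\eta_n}c}{s_\eta}.
$$
After symmetrization, the contraction principle [13, Theorem 4.4] removes the bounded multipliers $s_\eta/s_{\eta_n}$ at the cost of a factor $M$. Therefore, for $J\ge0$,
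$$
E\sup_C|v_{nF}(K_{\eta_n}T_Jc)|\le LM2^{-J}.
$$
This gives tightness as in Lemma 4. By (14), the process $v_{nF}(K_{\eta_n}c)$ converges jointly with $v_{nF}(h)$ to $(w_F(K_*c),w_F(h))$. The first component is distributed as $\hat v_G$, whichever subsequence was chosen.

Under the alternatives, Le Cam's third lemma adds the shift $\langle K_*c,h\rangle_F$. By (14), this is the uniform limit of $\langle K_{\eta_n}c,h\rangle_F$. ∎

## 4. Some illustrations

**A unitary operator that destroys convergence.** Let $F=G$ be uniform on $[0,1]$. Let $K$ be the periodic Hilbert transform, which is unitary on the functions of mean zero. Then
$$
(Kc^t)(x)=\frac1\pi\log\Big|\frac{\sin\pi x}{\sin\pi(x-t)}\Big|.
$$
The Gaussian process $w_F(Kc^t)$ is a standard Brownian bridge. Yet $v_{nF}(Kc^t)\to+\infty$ as $t$ approaches any observation. Its supremum, even over rational $t$, is almost surely infinite for every $n$.

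**Equivalent distributions for which one reflection is not enough.** On $\{1,2,\dots\}$ let $F$ have probabilities $p_k=1/(k(k+1))$, and let $G$ have probabilities $2^{-k}$. Take simple hypotheses and the functions $\psi_k=k^{-1/4}2^{k/2}\mathbf 1_{\{k\}}$. The Gaussian variables $\hat v_G(\psi_k)$ have variance at most $k^{-1/2}$, so they tend to zero almost surely and the class is pre-Gaussian.

The transformation of [11, Theorem 2] gives $k^{-1/4}Y_k$ plus a rank one term, which is $O_P(1)$ uniformly in $k$. With probability tending to one, the largest observation $k^*$ exceeds $n^{3/4}$. On that event, for $n\ge4$,
$$
(k^*)^{-1/4}Y_{k^*}\ge\tfrac12(k^*)^{3/4}n^{-1/2}\ge\tfrac12n^{1/16}.
$$
So (1) fails for that transformation, while Theorem 2 supplies a unitary operator for which it holds.

**Conditional independence.** Let $x=(x_1,x_2,x_3)$, where each $x_i$ lies in a unit cube of arbitrary dimension. Consider the hypothesis
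$$
f_\eta(x)=f_1(x_1|x_3)\,f_2(x_2|x_3)\,f_3(x_3),
$$
with continuous positive factors and the uniform metric on $\eta=(f_1,f_2,f_3)$. Here $\mathcal H_{F_\eta}$ consists of the functions whose conditional means given $(x_1,x_3)$ and given $(x_2,x_3)$ both vanish.

For $i=1,2$ and each $x_3$, apply the reflection interchanging $1$ and $-\sqrt{f_i(\cdot|x_3)}$ to a fixed orthonormal basis of the functions of $x_i$ with integral zero. Multiply the resulting functions of $x_1$ and of $x_2$ by each other and by the elements of a fixed orthonormal basis in $x_3$. These products form a continuous basis $u_k(\eta)$, as required in Section 3.4. Moreover,
$$
\Pi_{\hat\eta}\Big(\frac{f_\eta}{f_{\hat\eta}}\Big)=\frac{f_3}{\hat f_3}\Big(\frac{f_1}{\hat f_1}-1\Big)\Big(\frac{f_2}{\hat f_2}-1\Big).
$$
So Theorem 6 applies if the three pilot estimators are uniformly consistent and
$$
\|\hat f_1-f_1\|_\infty\,\|\hat f_2-f_2\|_\infty=o_P(n^{-1/2}).
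$$
If both errors are $O_P(m^{-a})$ for a pilot sample of size $m$, with $a>1/4$, one can take $m=o(n)$. The hypothesis can then be tested with any of the standard limits of Section 3.2. Distribution free tests of conditional independence based on Rosenblatt transformations are given in [19] and [4].

We end with the limits of these results. The general operator depends on the target class, its blocks may be very large, and we claim no rate of convergence. Theorems 5 and 6 assume a common support within the tested model, although not between the model and the target. Theorem 2 needs no assumption on supports.

## References

[1] Algeri, S. and Khmaladze, E.V. (2024). On the statistical analysis of grouped data: when Pearson $\chi^2$ and other divisible statistics are not goodness-of-fit tests. arXiv:2406.09195.

[2] Bickel, P.J., Ritov, Y. and Stoker, T.M. (2006). Tailor-made tests for goodness of fit to semiparametric hypotheses. *Ann. Statist.* **34** 721–741.

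[3] Can, S.U., Khmaladze, E.V. and Laeven, R.J.A. (2026). Goodness-of-fit testing for point processes in large populations. arXiv:2605.15814.

[4] Cai, Z., Li, R. and Zhang, Y. (2022). A distribution free conditional independence test with applications to causal discovery. *J. Mach. Learn. Res.* **23**.

[5] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12** 793–815.

[6] Durbin, J. and Knott, M. (1972). Components of Cramér–von Mises statistics. I. *J. Roy. Statist. Soc. Ser. B* **34** 290–307.

[7] Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge Univ. Press.

[8] Khmaladze, E.V. (1981). Martingale approach in the theory of goodness-of-fit tests. *Theory Probab. Appl.* **26** 240–257.

[9] Khmaladze, E.V. (1993). Goodness of fit problem and scanning innovation martingales. *Ann. Statist.* **21** 798–829.

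[10] Khmaladze, E. (2013). Note on distribution free testing for discrete distributions. *Ann. Statist.* **41** 2979–2993.

[11] Khmaladze, E. (2016). Unitary transformations, empirical processes and distribution free testing. *Bernoulli* **22** 563–588.

[12] Khmaladze, E.V. (2020). Distribution free testing for linear regression. Extension to general parametric regression. arXiv:2002.02594.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[14] Lewko, A. and Lewko, M. (2012). Orthonormal systems in linear spans. arXiv:1205.2420.

[15] Mendelson, S. and Zinn, J. (2006). Modified empirical CLT's under only pre-Gaussian conditions. arXiv:math/0612703.

[16] Olevskii, A.M. (1975). *Fourier Series with Respect to General Orthogonal Systems*. Springer.

[17] Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23** 470–472.

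[18] Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

[19] Song, K. (2009). Testing conditional independence via Rosenblatt transforms. *Ann. Statist.* **37** 4011–4045.

[20] Sudakov, V.N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.* **19** 1578–1582.

[21] Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

[22] van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

[23] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[24] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

[25] Zhang, X. and Algeri, S. (2025). A new class of asymptotically distribution-free smooth tests. arXiv:2508.01973.
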